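# Only the Leader Learns: How Costly Information Produces Efficient Leadership

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team faces a binary coordination problem with symmetric payoffs. Its members start uninformed and can covertly buy information. Suppose the first mover can learn in stages, pays no more for information than her followers, and could profit from sometimes acting alone. We prove that in every equilibrium the followers buy no information and imitate her, and she acts as if she controlled the whole team. This holds for any menu of priced tests, and for Shannon and Fisher costs. With a common menu of tests, no leader has to be appointed. When players take turns at the chance to move first, a leader emerges in every Nash equilibrium, and equilibrium actions become efficient as a sufficiently informative menu becomes cheap. We then let the $n$ followers pay $r$ times the leader's cost, with linear payoffs and a uniform state. As Fisher costs vanish, all equilibria become efficient if $r\ge (n-1)/n$, and all remain inefficient if $r<(n-1)/(2n)$. With Shannon costs, every $r<1$ yields a continuum of inefficient limits.

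## 1 Introduction

A manager who commits to a project, or a creditor who rolls over a loan, needs others to do the same. Her example tells them something, but they can also investigate for themselves. If they do, some may refuse to follow, and the fear of this may stop her from acting at all. Kyriazis and Lou (2023) study this information trap with exogenous signals. They show that precisely informed followers make it rationalizable for a leader to abandon a good project. They close by asking what happens when information is costly. Does a leader emerge, and do the others leave the learning to her?

There are reasons to expect a negative answer. Cheap information should make followers well informed, which is when the trap arises. Covert learning means that nobody can commit to ignorance. And when moves are simultaneous, cheap information is known to produce either multiplicity or risk-dominant play.

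We show that the answer is positive. In our model, players have symmetric payoffs and no free private signals. Suppose that the leader pays no more than the followers for information, and that she could profit from sometimes acting alone. Then in every equilibrium the followers spend nothing and copy her (Proposition 1). She behaves like a single decision maker whose choice binds the team. The result does not restrict attention to monotone or symmetric strategies, and it does not rely on a limit. When information comes from a menu of tests, the state space, the prior and the menu are arbitrary.

The argument rests on the leader's ability to take a *second look*. Any check that a follower runs after seeing her act, she could have run just before acting. She would gain strictly more from it than he does, because she is hurt by his refusal as well as by everything that hurts him. Since she chose not to run the check, it cannot be worth his while.

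The same argument explains where leaders come from. Let identical players share a menu of tests, use it whenever they like, and take turns at the chance to move first. In every Nash equilibrium, the first player who ever takes that chance is followed blindly. If the menu is informative enough, the efficient action profile is played with probability approaching one as prices fall (Proposition 2).

Informed followers can still undermine a leader, but they need a cost advantage. We measure how large it must be, using the linear payoffs of Kyriazis and Lou and a uniform state. Let followers pay $r$ times what the leader pays, and let all costs vanish. Under the Fisher cost, every equilibrium becomes efficient if $r\ge(n-1)/n$, and every equilibrium is trapped if $r<(n-1)/(2n)$ (Proposition 3). We do not settle the range in between. Under the Shannon cost, any $r<1$ allows a trap on any measurable set of states in $(0,(n-1)/n)$ (Proposition 4). The cost condition in our main result is therefore sharp.

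### 1.1 Related Literature

Leading by example goes back to Hermalin (1998) and Komai, Stegeman and Hermalin (2007). The closest work on emergence is Komai and Stegeman (2010). They obtain efficiency from a credible, better-informed leader, and find that a leader often appears when players invest privately in information. We allow every player to learn partially and adaptively, including after the leader has moved, and our conclusions cover all equilibria. Corsetti, Dasgupta, Morris and Shin (2004) find that small traders imitate a large trader who is arbitrarily better informed. Here the informational gap is a result, and it arises between players with identical technologies.

Work on information acquisition in coordination games has concentrated on simultaneous moves. Yang (2015) obtains multiplicity under the Shannon cost. Morris and Yang (2022) select the Laplacian action when nearby states are hard to tell apart. Denti (2023) obtains risk dominance when players can learn about one another's information. Liao and Szkup (2026) find that interim information acquisition leaves the likelihood of coordination failure unchanged. We show that one observable move can change the selection to the efficient outcome.

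Several ingredients are borrowed. Lemma 1 is a form of the subadditivity that characterizes sequentially optimized costs in Zhong (2020). That later agents may imitate rather than pay for a signal is familiar from social learning without payoff externalities (Bikhchandani, Hirshleifer, Tamuz and Welch, 2024). Our problem is to rule out learning that is valuable only because other followers learn. The Fisher cost is from Hébert and Woodford (2021). Ravid (2020) points out that inattentive players may make costless threats at events of probability zero, a possibility that our proof has to exclude.

### 1.2 Organization of the Paper

Section 2 describes the game and Section 3 gives the main results. Section 4 gives followers a cost advantage. Section 5 comments on the solution concept and Section 6 concludes. Appendix A contains the proofs.

## 2 The Model

There are a leader $L$ (she) and $n\ge2$ followers (he). Each player either exerts effort ($\mathcal E$) or does not ($\mathcal N$). The leader moves first. The followers observe her action $h$ and then move simultaneously.

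The state $\omega$ is drawn from a probability space $(\Omega,\mu)$. Action $\mathcal N$ pays zero. Effort pays $u_m(\omega)$ when $m$ other players exert effort. The functions $u_m$ are integrable, and
$$u_0(\omega)<u_1(\omega)<\dots<u_n(\omega)\quad\text{for every }\omega.$$
The *efficient profile* has everyone exert effort when $u_n>0$ and nobody do so when $u_n<0$.

The leading example is the *linear game* of Kyriazis and Lou, in which $\omega=\theta\in\mathbb R$ and $u_m=\theta-1+m/n$. Write
$$\beta=\frac{n-1}{n}.$$
Under complete information, this game has an equilibrium without effort at every $\theta\in(0,\beta)$.

All players start with the prior. The leader learns before she acts, and the followers learn after observing her action. A *procedure* is a way of privately gathering information and then acting. It has a *rule* $q:\Omega\to[0,1]$, the probability of effort in each state. It also has a cost $C(q\mid\nu)\ge0$ for a player whose belief is $\nu$. We use the same letter for a procedure and its rule. Different players' procedures operate independently conditional on $\omega$. We consider three technologies.

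**Tests.** There is an arbitrary menu of statistical experiments about $\omega$, each with a strictly positive price. Runs are independent conditional on $\omega$. A procedure runs finitely many tests and then acts. Each of its choices may be random and may depend on earlier results. Its cost is the expected total price.

**Shannon.** Every rule is available. Its cost is the mutual information between state and action under $\nu$.

**Fisher.** The state is uniform on an interval $[a,b]$ and payoffs are bounded. Write $q=\sin^2(\psi/2)$, where $\psi\in[0,\pi]$ is the *angle* of $q$. The rule is available if $\psi$ is absolutely continuous with a square-integrable derivative. Its cost is $\mathbb E_\nu[\psi'^2]$. Here $\psi'^2=q'^2/[q(1-q)]$ is the Fisher information that the action carries about the state.

Constant rules are free under all three technologies. Randomizing among procedures adds nothing: it is already allowed with tests, and the other two costs are convex in the rule. Since $\omega$ may include common noise and sunspots, tests can produce signals that are correlated given the fundamental.

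All players use the same technology. The leader pays $\lambda C$ and each follower pays $r\lambda C$, where $\lambda,r>0$. The next assumption plays the role of an upper dominance region.

**Assumption 1.** Some procedure satisfies $\mathbb E[q\,u_0]>\lambda C(q\mid\mu)$.

## 3 Analysis and Main Results

### 3.1 Equilibrium Behavior

Let $p$ be the leader's procedure and $P=\mathbb E[p]$. The followers' posteriors $\mu^{\mathcal E}$ and $\mu^{\mathcal N}$ have densities $p/P$ and $(1-p)/(1-P)$ with respect to $\mu$. Let $q_j^h$ be follower $j$'s procedure after $h$.

**Definition 1.** A profile of procedures is an *equilibrium* if $p$ is optimal against the followers' rules and, after each $h$ of positive probability, each $q_j^h$ is optimal given $\mu^h$ and the other followers' rules.

Call $d_j=1-q_j^{\mathcal E}$ the *defiance* of follower $j$. Let $M$ be the number of other followers who exert effort after $\mathcal E$. In state $\omega$, the payoffs from effort to $j$ and to the leader are
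$$U_j=\mathbb E[u_{M+1}\mid\omega],\qquad U_L=(1-d_j)\,\mathbb E[u_{M+1}\mid\omega]+d_j\,\mathbb E[u_M\mid\omega].$$
Hence
$$U_j-U_L=d_j\Delta_j,\qquad\text{where }\Delta_j=\mathbb E[u_{M+1}-u_M\mid\omega]>0. \tag{1}$$

The following lemma says that the leader can append a follower's procedure to her own.

**Lemma 1 (Second look).** Let $p$ and $q$ be procedures under any of the three technologies.

(a) If $P>0$, some procedure has rule $pq$ and costs at most $C(p\mid\mu)+P\,C(q\mid\mu^{\mathcal E})$.

(b) If $P<1$, some procedure has rule $p+(1-p)q$ and costs at most $C(p\mid\mu)+(1-P)\,C(q\mid\mu^{\mathcal N})$.

### 3.2 Main Results

A leader who is sure to be followed solves
$$V(\lambda)=\sup_q\ \big\{\mathbb E[q\,u_n]-\lambda C(q\mid\mu)\big\}. \tag{2}$$
Write $x^+$ and $x^-$ for the positive and negative parts of $x$. No player can ever expect more than $\mathbb E[u_n^+]$. The gap
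$$\varepsilon(\lambda)=\mathbb E[u_n^+]-V(\lambda)$$
is what a single decision maker loses because information is costly.

Call the technology *rich* if $\varepsilon(\lambda)\to0$ as $\lambda\to0$. For example, take the linear game with $\Pr(\theta>1)>0$ and a menu that contains one Gaussian signal of $\theta$. Repeating that test reveals $\theta$ to any accuracy. So the menu is rich, and Assumption 1 holds for small $\lambda$.

**Proposition 1.** Under any of the three technologies, suppose that $r\ge1$ and Assumption 1 holds. In every equilibrium:

(i) the followers spend nothing on information;

(ii) every follower takes the leader's action with probability one;

(iii) the leader's procedure solves (2).

Conversely, any solution of (2), together with imitation by all followers, is an equilibrium.

Every player's equilibrium payoff is thus within $\varepsilon(\lambda)$ of the highest feasible payoff. The bound does not depend on $u_0,\dots,u_{n-1}$. Once Assumption 1 holds, the severity of miscoordination has no effect on the outcome.

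We next remove the appointed leader. In the *open-floor game*, all $n+1$ players have the same menu of tests and pay $\lambda$ times its prices. There is a finite, nonempty, publicly known list of turns, each held by one player. The holder of a turn publicly exerts effort or passes. As soon as someone exerts effort, the other $n$ players choose simultaneously and the game ends. If every turn is passed, nobody exerts effort. There is no discounting. Any player may covertly run tests at any time, including before the first turn.

Let $\gamma=\min\{u_n,\ u_n-u_{n-1}\}$, which is positive whenever $u_n$ is.

**Proposition 2.** Suppose that Assumption 1 holds. Every Nash equilibrium of the open-floor game has the following properties.

(i) There is a first turn at which effort has positive probability. Nobody except its holder runs a test before she moves at that turn. If she exerts effort there, everyone follows without running a test. Her expected payoff is at least $V(\lambda)$.

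(ii) For every player $i$,
$$\mathbb E\big[\gamma\,\mathbf 1\{u_n>0,\text{ someone chooses }\mathcal N\}\big]\le\varepsilon(\lambda),\qquad
\mathbb E\big[u_n^-\,\mathbf 1\{i\text{ chooses }\mathcal E\}\big]\le\varepsilon(\lambda).$$

Consequently, if the menu is rich and $\Pr(u_n=0)=0$, the probability of the efficient profile tends to one as $\lambda\to0$, uniformly over equilibria. Moreover, if (2) has a solution, then for each turn there is an equilibrium in which its holder leads and nobody else ever runs a test.

### 3.3 Discussion

Two inequalities drive both results. Let $K_j=r\lambda P\,C(q_j^{\mathcal E}\mid\mu^{\mathcal E})$ be follower $j$'s ex ante spending after $\mathcal E$. He could follow blindly, so
$$\mathbb E[p\,d_jU_j]+K_j\le0. \tag{3}$$
The leader could run his procedure as a second look and withdraw whenever it says to defy, so
$$\mathbb E[p\,d_jU_L]+K_j/r\ge0. \tag{4}$$
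When $r\ge1$, these inequalities and (1) give $\mathbb E[p\,d_j^2\Delta_j]\le0$. Defiance therefore has probability zero. The comparison holds whatever the other followers do, which is why their strategic complementarity cannot sustain a trap.

The leader still ignores the value of her information to the others. At a fixed $\lambda$, her procedure need not be the one a utilitarian planner would choose. Also, in the open-floor game, other players may start learning if the first potential leader passes. Part (ii) bounds the resulting mistakes.

## 4 Extension: Followers Have a Cost Advantage

We now allow $r<1$. Throughout this section the game is linear and $\theta$ is uniform on $[a,b]$, where $a<0$ and $b>1$. We fix $n$ and $r$ and let $\lambda\to0$.

**Lemma 2.** In any equilibrium of the linear game, all followers have the same defiance $d$ at almost every state where $p>0$.

At such states, effort pays the leader $\theta-d$ and pays a follower $\theta-\beta d$.

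### 4.1 Fisher Costs

Under the Fisher cost, as with Gaussian signals, nearby states are hard to distinguish.

**Proposition 3.** Under the Fisher technology, equilibria exist for all sufficiently small $\lambda$. The following limits as $\lambda\to0$ are uniform over equilibria.

(i) If $r\ge\beta$, the probability of the efficient profile tends to one.

(ii) If $r<\beta/2$, there is a $z>0$ such that the probability that $\theta\le z$ and the leader exerts effort tends to zero.

To see why $r$ is compared with $\beta$, consider states near zero and measure each player's payoff in units of that player's information cost. Defiance lowers the leader's return by $d$ and a follower's by $\beta d/r$. If $r\ge\beta$, it deters the leader at least as strongly as it encourages further defiance, and it stays confined to marginal projects. If $r$ is small, it feeds on itself and spreads to projects that are strictly good. Under part (ii), those projects are abandoned in *every* equilibrium.

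### 4.2 Shannon Costs

The Shannon cost takes no account of the distance between states. A follower who watches for the leader's mistakes near zero can therefore cheaply watch for other states too.

**Proposition 4.** Under the Shannon technology, let $r<1$ and let $T\subseteq(0,\beta)$ be measurable. For all small $\lambda$ there is an equilibrium with the following property. With probability tending to one as $\lambda\to0$, everyone exerts effort if $\theta\in(0,b]\setminus T$ and nobody does otherwise.

With $r\ge1$ the only limit is the efficient outcome. With any $r<1$ there is a continuum of limits, including non-monotone ones.

## 5 Why Equilibrium?

Comparing (3) with (4) requires the leader and follower $j$ to share a forecast of the other followers' behavior. Equilibrium supplies that forecast. Under the rationalizability concept of Kyriazis and Lou, a follower may expect his peers to defy while believing that the leader expects them to follow. Our results are therefore compatible with theirs, and we make no claim about rationalizable play.

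## 6 Conclusion

In the coordination problems studied here, a leader needs no initial advantage in information. It is enough that she can check, at no greater cost, whatever her followers can check. They then have no reason to learn, and coordination failure disappears. Traps return when followers learn cheaply enough relative to her.

Two questions remain open. One is the Fisher case with $\beta/2\le r<\beta$. The other is whether a leader emerges when several players can claim the first move at the same moment.

## Appendix A: Proofs

### Proof of Lemma 1

We prove (a). Part (b) follows by exchanging the names of the actions.

*Tests.* Run $p$. If it calls for effort, run $q$ and take the action that $q$ prescribes. The rule is $pq$, and the cost equals the stated bound.

*Shannon.* Draw $X\in\{0,1\}$ from $p$. Draw $Y$ from $q$ if $X=1$, and set $Y=0$ otherwise. Then $Y$ has rule $pq$, and by the chain rule
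$$I(\omega;Y)\le I(\omega;X,Y)=I(\omega;X)+P\,I(\omega;Y\mid X=1).$$

*Fisher.* Let $\psi$ and $\chi$ be the angles of $p$ and $q$. The curve
$$v=\big(\sqrt{1-p},\ \sqrt{p(1-q)},\ \sqrt{pq}\big)$$
lies on the unit sphere and satisfies $4|v'|^2=\psi'^2+p\chi'^2$. The angle of $pq$ is $2\arcsin v_3$, twice the latitude of $v$. Latitude is 1-Lipschitz in spherical distance. So this angle is absolutely continuous, and its squared derivative is at most $\psi'^2+p\chi'^2$. Take expectations. ∎

### Two Lemmas on Best Responses

Let $\Lambda(x)=1/(1+e^{-x})$. The first lemma is standard (Matějka and McKay, 2015; Yang, 2015).

**Lemma 3.** Let $w$ be integrable and $\rho>0$. Consider maximizing $\mathbb E_\nu[qw]-\rho\,C(q\mid\nu)$ under the Shannon cost. A rule with mean $Q\in(0,1)$ is optimal if and only if $q=\Lambda(\Lambda^{-1}(Q)+w/\rho)$ almost surely. The rule $q\equiv0$ is optimal if $\mathbb E_\nu[e^{w/\rho}]\le1$.

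*Proof.* Mutual information is the minimum over $Q$ of the expected Kullback–Leibler divergence of Bernoulli$(q)$ from Bernoulli$(Q)$, attained at $Q=\mathbb E_\nu[q]$. We may therefore maximize jointly over $q$ and $Q$. For fixed $Q\in(0,1)$, the unique pointwise maximizer is the stated rule, and the value is $\rho\,\mathbb E_\nu\log(1-Q+Qe^{w/\rho})$. This value is concave in $Q$. Its derivative vanishes exactly when the stated rule has mean $Q$. Its derivative at $Q=0$ is $\rho(\mathbb E_\nu[e^{w/\rho}]-1)$. ∎

**Lemma 4.** Let $U$ be measurable with $|U|\le H$, and let $p=\sin^2(\psi/2)$ maximize $\int_a^b(pU-\lambda\psi'^2)$.

(a) The function $\psi$ has a Lipschitz derivative, and almost everywhere
$$4\lambda\psi''=-U\sin\psi,\qquad \psi'(a)=\psi'(b)=0. \tag{A.1}$$
Either $p\equiv0$, or $p\equiv1$, or $0<p<1$ everywhere.

(b) In the last case, $S=\sqrt\lambda\,p'/p$ satisfies
$$\sqrt\lambda\,S'=-\frac{(1-p)U}{2}-\frac{S^2}{2(1-p)}, \tag{A.2}$$
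and $|S|\le\sqrt H$. The same bound holds for $\sqrt\lambda\,p'/(1-p)$.

(c) If $U\le0$ on $[a,x]$ and $0<\delta<x-a$, then $\int_a^{x-\delta}p|U|\le\pi^2\lambda/\delta$. If $U\ge0$ on $[x,b]$ and $0<\delta<b-x$, then $\int_{x+\delta}^b(1-p)U\le\pi^2\lambda/\delta$.

*Proof.* (a) Any real-valued $\psi$ can be reflected into $[0,\pi]$ without changing $p$ or $|\psi'|$. The range constraint is thus immaterial, and (A.1) is the Euler–Lagrange equation with its natural boundary conditions. If $\psi$ touches $0$ or $\pi$, its derivative vanishes there. Uniqueness for (A.1) then makes it constant.

(b) Differentiating $S=\sqrt\lambda\,\psi'\cot(\psi/2)$ gives (A.2). Hence $\sqrt\lambda\,S'\le(H-S^2)/2$, so $S$ is strictly decreasing wherever $|S|>\sqrt H$. Since $S(a)=S(b)=0$, it never enters that region. For the other bound, replace $(p,U)$ by $(1-p,-U)$.

(c) Let $g$ equal $0$ up to $x-\delta$, rise linearly to $\pi$ at $x$, and equal $\pi$ afterward. Replacing $\psi$ by $\min\{\psi,g\}$ raises $\int pU$ by at least $\int_a^{x-\delta}p|U|$. It raises the cost by at most $\lambda\int g'^2=\pi^2\lambda/\delta$. The second claim is symmetric. ∎

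### Proof of Proposition 1

*Step 1: No defiance on the path of play.* Since $U_L\ge u_0$, Assumption 1 gives the leader a positive payoff. Hence $P>0$.

Comparing $q_j^{\mathcal E}$ with the free rule $1$ gives (3). Comparing $p$ with the procedure $p\,q_j^{\mathcal E}$ of Lemma 1(a) gives (4). These two inequalities hold for every $r>0$. When $r\ge1$, subtracting (4) from (3) and using (1) yields
$$\mathbb E[p\,d_j^2\Delta_j]\le-(1-1/r)K_j\le0.$$
Thus $p\,d_j=0$ almost surely, and (3) then gives $K_j=0$.

*Step 2: No defiance in states that the leader avoids.* With tests, the decision to run a first test does not depend on the state. If follower $j$ ran one with positive probability, his expected spending would be positive in every state, contradicting $K_j=0$. So his rule is constant, and $d_j\equiv0$.

Under the other two technologies, $P>0$ implies $p>0$ almost everywhere, by Lemmas 3 and 4(a). Again $d_j=0$ almost everywhere.

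In all three cases $U_L=u_n$ almost surely, so $p$ solves (2).

*Step 3: No effort after $\mathcal N$.* Suppose $P<1$. Let $e_j=q_j^{\mathcal N}$, and let $K_j'$ be $j$'s ex ante spending after $\mathcal N$. Let $W_j\le u_{n-1}$ be his payoff from effort at that history. His optimality and Lemma 1(b) give, respectively,
$$\mathbb E[(1-p)e_jW_j]\ge K_j',\qquad \mathbb E[(1-p)e_ju_n]\le K_j'/r\le K_j'.$$
Since $u_n>W_j$, we have $(1-p)e_j=0$ almost surely, and then $K_j'=0$.

*Step 4: The converse.* Let $p$ solve (2) and let all followers imitate. The leader is optimizing. By Lemma 1 and the optimality of $p$, every procedure $q$ satisfies
$$\mathbb E[pq\,u_n]-\lambda P\,C(q\mid\mu^{\mathcal E})\le\mathbb E[p\,u_n]$$
and, if $P<1$,
$$\mathbb E[(1-p)q\,u_n]-\lambda(1-P)\,C(q\mid\mu^{\mathcal N})\le0.$$
Since $r\ge1$ and $u_0<u_n$, no follower gains by deviating after either history. ∎

### Proof of Proposition 2

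Say that a player *withdraws* if from then on he or she runs no tests and never exerts effort. Withdrawing yields a continuation payoff of zero.

*Part (i).* If effort never occurred, all payoffs would be at most zero. The holder of the first turn could then gain, by Assumption 1. So there is a first turn $\tau$ at which effort has positive probability. Let $k$ be its holder, and let $p(\omega)$ be the probability that she exerts effort there.

Fix $j\ne k$. All turns before $\tau$ are passed almost surely, so they convey no information. Consider the tests that $j$ runs before $k$'s move at $\tau$, followed by his testing and action after she exerts effort. Together they form a procedure $q_j$. Let $d_j=1-q_j$, let $c_j(\omega)$ be the expected spending on this procedure in state $\omega$, and put $K_j=\mathbb E[p\,c_j]$. Conditional on $\omega$, these procedures are independent of one another and of $k$'s action. So (1) holds with $k$ as leader.

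Player $j$ has the following deviation. He passes and runs no tests until $k$ has moved at $\tau$. If she exerts effort, he follows blindly. If she passes, he runs the postponed tests and resumes his equilibrium strategy. This changes nothing after a pass, and it changes his payoff by $\mathbb E[p\,d_jU_j]+K_j$. Hence (3) holds.

Player $k$ also has a deviation. Whenever she is about to exert effort at $\tau$, she first runs $q_j$, and withdraws if it prescribes $\mathcal N$. This changes her payoff by $-\mathbb E[p\,d_jU_L]-K_j$. Hence (4) holds with $r=1$.

As in Steps 1 and 2 of the previous proof, $q_j$ runs no test and $d_j\equiv0$. Player $k$ can therefore wait until $\tau$, use any procedure, and be followed if she exerts effort. She can withdraw otherwise. Her equilibrium payoff is thus at least $V(\lambda)$.

*Part (ii).* Subtract $k$'s realized payoff, gross of information costs, from $u_n^+$. The difference is nonnegative, and by part (i) its expectation is at most $\varepsilon(\lambda)$. It is at least $\gamma$ whenever $u_n>0$ and someone chooses $\mathcal N$. This proves the first bound.

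For the second, let $\alpha_i(\omega)$ be $i$'s probability of effort and $v_i(\omega)$ his expected net payoff in state $\omega$. Then $v_i\le\alpha_iu_n$. He could run any procedure $q$ at the outset, withdraw if it prescribes $\mathcal N$, and otherwise play his equilibrium strategy. That earns $\mathbb E[qv_i]-\lambda C(q\mid\mu)$. Therefore
$$-\lambda C(q\mid\mu)\le\mathbb E[(1-q)v_i]\le\mathbb E[(1-q)u_n^+]-\mathbb E[(1-q)\alpha_iu_n^-].$$
It follows that
$$\mathbb E[\alpha_iu_n^-]\le\mathbb E[(1-q)u_n^+]+\mathbb E[q\,u_n^-]+\lambda C(q\mid\mu).$$
The infimum of the right side over $q$ is $\varepsilon(\lambda)$.

The weights $\gamma$ and $u_n^-$ do not depend on $\lambda$, and they are positive on $\{u_n>0\}$ and $\{u_n<0\}$, respectively. The two bounds therefore imply the uniform convergence.

*Existence.* Let $p$ solve (2). Let the holder of the chosen turn use $p$ at that turn. All other turns are passed, and everyone blindly follows anyone who exerts effort. The holder cannot earn more than $V(\lambda)$.

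Every other player earns $V(\lambda)+\lambda C(p\mid\mu)$. Suppose that one of them earns $x$ by deviating. A single decision maker could run $p$ and then simulate the deviating strategy, using the outcome of $p$ as the holder's move. This yields at least $x-\lambda C(p\mid\mu)$ in problem (2). Hence $x\le V(\lambda)+\lambda C(p\mid\mu)$. ∎

### Proof of Lemma 2

Follower $j$ could use follower $k$'s procedure, so $\mathbb E[p(d_j-d_k)U_j]\le K_k-K_j$. Add the same inequality with $j$ and $k$ exchanged. In the linear game $U_j-U_k=(d_j-d_k)/n$, so the sum gives $\mathbb E[p(d_j-d_k)^2]\le0$. ∎

### Proof of Proposition 3

Whatever the followers do, $\theta-1\le U_L\le\theta$. Apply Lemma 4(c) at $x=0$ and at $x=1$, with $\delta=\lambda^{1/3}$. Every best response of the leader then satisfies
$$\int p\,\theta^-=O(\lambda^{2/3}),\qquad\int(1-p)(\theta-1)^+=O(\lambda^{2/3}). \tag{A.3}$$
For small $\lambda$ it follows that $p$ is nonconstant, lies in $(0,1)$, and takes the value $1/2$.

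**Existence.** Fix such a $\lambda$. By Lemma 4(b), there is a $\zeta>0$ such that all of the leader's best responses lie in $[\zeta,1-\zeta]$. Against any such $p$, both posteriors have densities bounded away from zero. There is therefore a constant $D$ such that, for every player, any rule with $\int\psi'^2>D$ is worse than a constant rule.

Let $X$ be the set of rules with $\int\psi'^2\le D$. It is compact in the uniform norm. It is also convex, because Fisher information is convex in the rule. Consider the best-response correspondence on triples $(p,q^{\mathcal E},q^{\mathcal N})\in X^3$ with $\zeta\le p\le1-\zeta$, where all followers use the same rules. Each objective is concave and upper semicontinuous in the player's own rule. It is continuous in the triple, uniformly over that rule. The correspondence thus has a closed graph and nonempty convex values. The Kakutani–Fan–Glicksberg theorem gives an equilibrium.

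From now on, consider any equilibrium with $\lambda$ small. By Lemma 2, the followers have a common defiance $d$.

**Part (i).** Suppose first that $r\ge1$. Rules whose angles rise linearly over a short interval show that the technology is rich and that Assumption 1 holds for small $\lambda$. Proposition 1 gives the claim.

Now let $\beta\le r<1$. Subtracting $r$ times (4) from (3) gives
$$\mathbb E\big[p\,d\,\big((1-r)\theta+(r-\beta)d\big)\big]\le0.$$
Hence $\int p\,d\,\theta\le0$, and by (A.3),
$$\int p\,d\,\theta^+\le\int p\,\theta^-=O(\lambda^{2/3}). \tag{A.4}$$

Fix $\eta,s\in(0,1)$ and $b'\in(1,b)$. We claim that $p>s$ on $[\eta,b']$ in all equilibria once $\lambda$ is small.

Suppose not. By (A.3), $p$ exceeds $s$ somewhere in $(1,b')$. So along a sequence of equilibria with $\lambda\to0$, there are points $x_\lambda\in[\eta,b']$ with $p(x_\lambda)=s$. We may assume that $x_\lambda\to v\ge\eta$. Change variables to $t=(\theta-x_\lambda)/\sqrt\lambda$, and use dots for derivatives in $t$. Then
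$$4\ddot\psi=-\theta\sin\psi+d\sin\psi.$$
By (A.4), the integral of $pd$ over any bounded $t$-interval is $O(\lambda^{1/6})$. Since $d\sin\psi\le2\sqrt{pd}$, the last term tends to zero locally in $L^1$.

Both $\psi$ and $\ddot\psi$ are bounded. A subsequence therefore converges locally in $C^1$ to a function $\psi:\mathbb R\to[0,\pi]$ with $4\ddot\psi=-v\sin\psi$. This limit is concave and bounded, hence constant. Then $\sin\psi=0$, which contradicts $\sin^2(\psi(0)/2)=s$. The claim follows.

Together with (A.3), the claim shows that $p\to\mathbf 1\{\theta>0\}$ in measure. Then (A.4) gives $\mathbb E[pd]\to0$.

Finally, after $\mathcal N$ a follower's rule $e_j$ earns at least zero, and effort pays at most $\theta$. Hence
$$\mathbb E[(1-p)e_j\theta^-]\le\mathbb E[(1-p)\theta^+]\to0,$$
and so $\mathbb E[(1-p)e_j]\to0$. This proves part (i).

**Part (ii).** Let $r<\beta/2$ and write $d=\sin^2(\chi/2)$. Each follower chooses the angle $\tilde\chi$ of his defiance to minimize
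$$\int p\,\big[(\theta-\beta d)\sin^2(\tilde\chi/2)+r\lambda\tilde\chi'^2\big].$$
As in Lemma 4(a), the optimality of $\tilde\chi=\chi$ implies
$$4r\lambda(p\chi')'=p(\theta-\beta d)\sin\chi,\qquad\chi'(a)=\chi'(b)=0. \tag{A.5}$$

*Step 1: $\chi>0$ everywhere.* Otherwise $\chi\equiv0$, by uniqueness for (A.5), and $U_L=\theta$. Put $f=\cot(\psi/2)$, which is nonconstant. Since $pf'=-\psi'/2$, equation (A.1) gives $4\lambda(pf')'=\theta pf$, with $f'(a)=f'(b)=0$. Multiplying by $f$ and integrating,
$$\int p\,(\theta f^2+4\lambda f'^2)=0.$$
The choice $\tilde\chi=2\delta f$ gives the follower's objective the value
$$\delta^2\int p\,(\theta f^2+4r\lambda f'^2)+O(\delta^4).$$
Because $r<1$, this is negative for small $\delta>0$. So $\chi\equiv0$ is not optimal.

Let $\theta_\lambda$ be the lowest state at which $d\le1/2$, or $b$ if there is none. Steps 2–4 show that no sequence of equilibria has $\lambda\to0$ and $\limsup\theta_\lambda\le0$. Suppose that one does.

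*Step 2: $\theta_\lambda\to0$.* By (A.5), $\chi$ is nonincreasing on $[a,0]$. If $\theta_\lambda\le-\eta<0$ along a subsequence, then $\chi\le\pi/2$ on $J=[-\eta,-\eta/2]$.

Put $A=\sqrt p$ and $g=A\chi>0$. On $J$, equation (A.1) gives
$$4\lambda A''/A=(d-\theta)(1-p)-\lambda\psi'^2\le d-\theta.$$
Also $g''=A''\chi+(p\chi')'/A$. On $J$ we have $(\beta d-\theta)/r\ge2(d-\theta)$ and $\sin\chi/\chi\ge2/\pi$. Therefore
$$\frac{4\lambda g''}{g}\le(d-\theta)-\frac{\beta d-\theta}{r}\,\frac{\sin\chi}{\chi}\le-\Big(\frac4\pi-1\Big)\frac\eta2 .$$
By Sturm's comparison theorem, $g$ has a zero in $J$ when $\lambda$ is small. This is a contradiction.

*Step 3: A limiting system.* Change variables to $t=(\theta-\theta_\lambda)/\sqrt\lambda$. Then $\chi=\pi/2$ at $t=0$, and
$$4\ddot\psi=(d-\theta)\sin\psi,\qquad\ddot\chi+S\dot\chi=\frac{\theta-\beta d}{4r}\sin\chi .$$
By Lemma 4(b), $S$ is bounded. Every unit interval contains a point where $|\dot\chi|\le\pi$, so Gronwall's inequality bounds $\dot\chi$ and hence $\ddot\chi$. Along a subsequence, $\psi$ and $\chi$ converge locally in $C^1$ on $\mathbb R$.

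The limit of $\psi$ is convex and bounded, hence constant. Since $d=1/2$ at $t=0$, the constant is $0$ or $\pi$. If it were $\pi$, then $S=\dot\psi\cot(\psi/2)$ would tend to zero. The limit of $\chi$ would then be concave and bounded on $\mathbb R$ with $\ddot\chi(0)<0$, which is impossible.

Thus $p\to0$ locally uniformly. By (A.2), $S$ converges locally uniformly along a further subsequence. Put $y=-\dot\chi$ and $B=\beta/(4r)>1/2$. The limits satisfy
$$\dot S=\frac{d-S^2}{2},\qquad\dot y=-Sy+B\,d\sin\chi,\qquad d=\sin^2\frac\chi2, \tag{A.6}$$
with $\chi(0)=\pi/2$ and $0\le\chi\le\pi$ on $\mathbb R$.

Before passing to the limit, $d\ge1/2$ on $[a,\theta_\lambda]$. So $\theta-d$ and $\theta-\beta d$ are negative there for small $\lambda$. Equations (A.1) and (A.5) then give $S(0)\ge0$ and $y(0)\ge0$.

*Step 4: The system has no such solution.* Uniqueness for (A.6) implies $\chi>0$ everywhere. Integrating factors show that $S>0$ and $y>0$ for $t>0$. In particular, $\chi$ decreases from $\pi/2$.

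Now let $A(t)=\exp\big(\tfrac12\int_0^tS\big)$. Then $\ddot A=dA/4$, so $A$ is convex and strictly increasing. Hence $\int_0^\infty S=\infty$. For $t\ge0$, the positive function $g=A\chi$ satisfies
$$\ddot g=d\,g\Big(\frac14-B\frac{\sin\chi}{\chi}\Big)\le-\Big(\frac1\pi-\frac14\Big)d\,g .$$
This has two consequences. First, $\chi\to0$, since otherwise Sturm's theorem would give $g$ a zero. Second, $g$ is positive and concave on a half-line, so $\dot g\ge0$. That is,
$$y\le S\chi/2. \tag{A.7}$$

Put $R=y/S^2$. By (A.6) and (A.7),
$$\frac{\dot R}{R}=d\Big(\frac{B\sin\chi}{y}-\frac1S\Big)\ge\frac dS\Big(2B\frac{\sin\chi}{\chi}-1\Big).$$
Since $2B>1$ and $\chi\to0$, there are $c>0$ and $t_0>0$ such that $\dot R/R\ge c\,d/S$ for $t\ge t_0$. In particular, $R$ is increasing there. Using (A.7) again,
$$d\ge\frac{\chi^2}{\pi^2}\ge\frac{4}{\pi^2}R^2S^2. \tag{A.8}$$
So $\dot R/R\ge(4c/\pi^2)R(t_0)^2S$ for $t\ge t_0$, and $R\to\infty$.

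By (A.8), $d>S^2$ eventually. Then $S$ is eventually increasing, and hence bounded away from zero for large $t$. Now (A.8) gives $d\to\infty$, contradicting $d\le1$.

*Step 5: Conclusion.* There is therefore a $z\in(0,1/2)$ such that $d>1/2$ on $[a,z]$ in every equilibrium with $\lambda$ small. On that interval $U_L\le z-1/2<0$. Lemma 4(c), with $x=z$ and $\delta=\sqrt\lambda$, gives $\int_a^zp=O(\sqrt\lambda)$. ∎

### Proof of Proposition 4

Put $\rho=r\lambda$. Choose $k_-<k_+$ with $\Lambda(k_-)<\Pr(\theta>1)$ and $\Lambda(k_+)>\Pr(\theta>0)$. Consider the rectangle
$$(k,\ell)\in[k_-,k_+]\times[-\sqrt\lambda/\rho,\ 0].$$
For each $\theta$, consider the equation
$$d=\Lambda\big(\ell+(\beta d-\theta)/\rho\big),\qquad d\in[0,1]. \tag{A.9}$$
Let $d(\theta)$ be its greatest solution if $\theta\in T$, and its least solution otherwise. Set
$$p(\theta)=\Lambda\big(k+(\theta-d(\theta))/\lambda\big).$$
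By Lemma 3, the rule $p$ and the defiance $d$ are best responses if both of the following quantities vanish:
$$G_1=\mathbb E[p]-\Lambda(k),\qquad G_2=\frac{\mathbb E[pd]}{\Lambda(\ell)}-\Lambda(k).$$

*Step 1: Continuity.* The least and greatest solutions of (A.9) are nondecreasing functions of $\ell-\theta/\rho$. They therefore have at most countably many discontinuities. So at any given $\ell$, $d(\theta)$ is continuous in $\ell$ for almost every $\theta$. By dominated convergence, $G_1$ and $G_2$ are continuous.

*Step 2: Three sides of the rectangle.* The following limits as $\lambda\to0$ hold for each $\theta$, uniformly over the rectangle.

- Let $\theta\in T$. At any $d_0\in(\theta/\beta,1)$, the right side of (A.9) tends to one. The greatest solution eventually exceeds $d_0$. Hence $d\to1$ and $p\to0$.
- Let $\theta>0$ and $\theta\notin T$. At any $d_0\in(0,\min\{1,\theta/\beta\})$, the right side tends to zero. Hence $d\to0$ and $p\to1$.
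- If $\theta<0$, then $p\to0$.

Thus $\mathbb E[pd]\to0$, and the limit of $\mathbb E[p]$ lies between $\Pr(\theta>1)$ and $\Pr(\theta>0)$. For small $\lambda$, we have $G_1>0$ at $k=k_-$, $G_1<0$ at $k=k_+$, and $G_2<0$ at $\ell=0$.

*Step 3: The fourth side.* Let $\ell=-\sqrt\lambda/\rho$ and $\theta\in(-\sqrt\lambda/2,-\sqrt\lambda/4)$. At $d=\lambda$, the right side of (A.9) is at most $\exp\big(\beta/r-1/(2r\sqrt\lambda)\big)$, which is less than $\lambda$ for small $\lambda$. So $d(\theta)\le\lambda$. It follows that
$$p\ge\Lambda(k_--1)\,e^{\theta/\lambda},\qquad d\ge\Lambda(\ell-\theta/\rho)\ge\tfrac12\Lambda(\ell)\,e^{-\theta/\rho}.$$
On this interval, which has length $\sqrt\lambda/4$,
$$\frac{pd}{\Lambda(\ell)}\ge\tfrac12\Lambda(k_--1)\exp\Big(\frac{1-r}{4r\sqrt\lambda}\Big).$$
Since $r<1$, we have $G_2>0$ on the fourth side for small $\lambda$. The Poincaré–Miranda theorem now gives a point at which $G_1=G_2=0$.

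*Step 4: Play after $\mathcal N$.* This play does not affect the leader's payoff. If the other followers use a rule $e$, effort pays $\theta-1+\beta e$. If $\mathbb E_{\mu^{\mathcal N}}[\exp((\theta-1)/\rho)]\le1$, take $e\equiv0$, which is a best response by Lemma 3.

Otherwise, for $Q\in(0,1/2]$ let $e_Q(\theta)$ be the least solution of
$$e=\Lambda\big(\Lambda^{-1}(Q)+(\theta-1+\beta e)/\rho\big),$$
and put $F(Q)=\mathbb E_{\mu^{\mathcal N}}[e_Q]$. The function $F$ is nondecreasing, and
$$\liminf_{Q\to0}F(Q)/Q\ge\mathbb E_{\mu^{\mathcal N}}[\exp((\theta-1)/\rho)]>1.$$
As $\lambda\to0$, $e_{1/2}(\theta)\to0$ for every $\theta<1$. The density of $\mu^{\mathcal N}$ stays bounded, and $\mu^{\mathcal N}(\theta\ge1)\to0$. Hence $F(1/2)\to0$.

For each small $\lambda$, $F$ therefore maps some interval $[Q_0,1/2]$ with $Q_0>0$ into itself. By Tarski's theorem it has a fixed point $Q\le F(1/2)$. By Lemma 3, $e_Q$ is a best response to itself.

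We have constructed an equilibrium for each small $\lambda$. In these equilibria $p\to\mathbf 1\{\theta\in(0,b]\setminus T\}$ almost everywhere, and the probability that any follower's action differs from the leader's tends to zero. ∎
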